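\documentclass[twoside,11pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Impossibility of Linear Specification in V-Learning\\ with Continuous States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

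\begin{abstract}
V-learning fits the state-value functions of all policies in a logistic class with one set of features. Its asymptotic theory, both offline and online, assumes that this linear model is exact. We determine what the assumption requires of the decision process. If $q$ features are exact on any open set of policies, then treatment can matter in at most $q^2+q+1$ states. On a continuous state space with continuous dynamics, exact specification therefore forces all policies to have the same value, which contradicts the unique optimum that the theory also assumes. The obstruction persists under approximation. In every decision process with a nonnegligible treatment effect on states spread over $p$ dimensions, accuracy $\epsilon$ requires at least $p^{c\log(1/\epsilon)/\log\log(1/\epsilon)}$ features for large $p$, even if the features are designed with full knowledge of the process. In mean square, $p^{C\log^2(1/\epsilon)}$ features always suffice. Once $p$ exceeds a power of $\log N$, a model accurate to order $N^{-1/2}$ must have more than $N$ features. Modeling action values avoids the obstruction, but under a nondegeneracy condition such a model is exact for a logistic class with an intercept only in a linear Markov decision process.
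\end{abstract}

\section{Introduction}\label{sec:intro}

In mobile health, treatments are tailored to continuous measurements such as blood glucose or physical activity. The V-learning method of \citet{Luckett2020} searches a class of logistic policies and evaluates each candidate through a linear model $\Phi(s)^\top\theta$ for its state-value function. The coefficient $\theta$ changes with the policy, while the features $\Phi$ do not. The same construction serves as the critic in many actor-critic algorithms.

\citet{GK2026} recently analyzed V-learning when each estimated policy is deployed to collect the next batch of data. They obtain consistency, a functional central limit theorem, equivalence with an oracle, and validity of the usual variance estimator. These conclusions come from the assumption that the linear model is exact for every candidate policy, which makes the estimating function a martingale under any behavior policy. The authors identify this assumption as a central limitation. It is natural to hope that it holds, or nearly holds, once the features are well chosen.

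We show that no choice of features achieves this. There are three main results.
\begin{enumerate}[label=(\roman*)]
\item \emph{Exact specification.} An exact model with $q$ features allows treatment to matter in at most $q^2+q+1$ states (Theorem~\ref{thm:exact}). Consequently, Assumptions 3, 4 and 7 of \citet{GK2026} cannot hold together on a state space without isolated points. The specification and uniqueness assumptions of \citet{Luckett2020} conflict in the same way when states have densities.
\item \emph{Approximate specification.} If treatment matters on states spread over $p$ dimensions, no number of features polynomial in $p$ and $1/\epsilon$ gives accuracy $\epsilon$ (Theorem~\ref{thm:lower}). A quasi-polynomial number does (Theorem~\ref{thm:upper}). Both bounds hold for every such process, with no assumption on its transition kernel.
\item \emph{Action-value models.} Under a nondegeneracy condition, linearity of the action-value functions on an open set of logistic policies with an intercept forces the transition kernel itself to be linear in the features (Theorem~\ref{thm:Q}).
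\end{enumerate}

The source of (i) and (ii) is visible with two treatments. Writing $\sigma$ for the logistic function, the Bellman equation says that
\begin{equation}\label{eq:ratio}
V_\beta(s)-Q_\beta(s,a_2)=\sigma(\beta^\top s)\{Q_\beta(s,a_1)-Q_\beta(s,a_2)\}.
\end{equation}
Under a linear model, both differences have rank at most $q+1$ as functions of $(\beta,s)$. It is well known that $\sigma(\beta^\top s)$ does not have low rank, but that is not enough. The treatment effect in braces depends on $\beta$ through arbitrary dynamics, and it can cancel the logistic denominator; Proposition~\ref{prop:sharp} shows that such cancellation really occurs. We must show that $\sigma(\beta^\top s)$ is not a \emph{ratio} of low-rank functions. For exact models we do this with a valuation that assigns at most $q+1$ growth rates to the functions involved. For approximate models we construct a function that certifies the failure of rational approximation to $\sigma$, and use it to test the Bellman equation.

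Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:exact}, \ref{sec:approx} and~\ref{sec:Q} contain results (i), (ii) and (iii). Section~\ref{sec:discussion} describes their scope. All proofs are collected in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Linear Value Models in Policy Learning.}
\citet{GK2026} use exact specification to obtain the policy invariance of \citet{ZJM2022}, under which adaptive sampling needs no variance correction. \citet{Shi2022} instead model action values with a growing basis. Analyses of actor-critic methods with a linear state-value critic typically carry a term for the worst approximation error over the policy class \citep{Wu2020,ChenZhao2023}. They treat that error as a given constant, which vanishes under exact specification. We bound errors of this kind from below.

\paragraph{Structure of Realizable Decision Processes.}
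In a linear Markov decision process, every action-value function is linear \citep{Jin2020}. The closest structural result to ours is the partial converse of \citet{Weisz2023}: if the action values of \emph{all} policies are linear, then the process is linear after skipping states at which actions hardly matter. The geometry of the state-value functions of all policies, and their approximation by common features, are studied by \citet{Dadashi2019} and \citet{Bellemare2019}. When all policies are allowed, one can alter a policy on any chosen set of states. A parametric class permits no such perturbation, and realizability over a restricted class has been studied as a weaker condition \citep{KarimiTan2025}. We know of no earlier result showing that state-value realizability over a parametric class is impossible, or bounding its error from below in every process.

\paragraph{Lower Bounds for Linear Approximation.}
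That sigmoidal ridge functions are hard to approximate from a fixed linear space is a theme going back to \citet{Barron1993}; orthogonal-polynomial arguments for related statements appear in \citet{Kamath2020} and \citet{Ghorbani2021}. Such arguments apply to \eqref{eq:ratio} when the treatment effect does not depend on the policy. Turning a dual certificate for polynomial approximation into a rank bound is the idea of the pattern matrix method \citep{Sherstov2011}. Dual certificates for rational approximation are used by \citet{Sherstov2013} and \citet{Bun2019}. We adapt these ideas to ratios of low-rank functions whose denominators may vanish or change sign. Counting the values of a valuation on a vector space is a standard device in algebraic geometry \citep{KK2012}. Our upper bound follows the usual route from parametric smoothness to linear approximation \citep{CohenDeVore2015}.

\section{Linear Specification in V-Learning}\label{sec:setup}

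\subsection{Model and policies}
Let $\cS$ be a measurable state space and $\cA=\{a_1,\ldots,a_K\}$, $K\ge2$, a set of treatments. Treatment $a$ has transition kernel $P_a$ and bounded measurable mean utility $r_a$. The discount factor is $\gamma\in(0,1)$, and utilities are scaled so that $|r_a|\le1-\gamma$. For a stationary policy $\pi$, let $P_\pi$ be its transition kernel and $V^\pi$ its state-value function, and put
\[
Q^\pi(s,a)=r_a(s)+\gamma(P_aV^\pi)(s),\qquad A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s).
\]
Then $|V^\pi|,|Q^\pi|\le1$, and the Bellman equation reads
\begin{equation}\label{eq:bellman}
\sum_{a\in\cA}\pi(a;s)A^\pi(s,a)=0,\qquad s\in\cS.
\end{equation}

Let $x:\cS\to\R^p$ be a measurable vector of tailoring variables. The logistic policies are
\[
\pi_\beta(a_j;s)=\frac{\exp\{\beta_j^\top x(s)\}}{\sum_{i=1}^K\exp\{\beta_i^\top x(s)\}},\qquad
\beta=(\beta_1,\ldots,\beta_{K-1})\in\R^{p(K-1)},\quad\beta_K=0.
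\]
The candidates are indexed by a Borel set $\cB$ with nonempty interior. The class of \citet{Luckett2020} and \citet{GK2026} is the case $x(s)=s$. We write $V_\beta,Q_\beta,A_\beta$ for the functions associated with $\pi_\beta$, and $\sigma(y)=1/(1+e^{-y})$. Given a reference distribution $R$, V-learning seeks the maximizer of $M(\beta)=\int V_\beta\,dR$.

\subsection{Specification and decision states}

\begin{assumption}[Exact specification]\label{ass:exact}
There is a map $\Phi:\cS\to\R^q$ such that, for each $\beta\in\cB$, $V_\beta=\Phi^\top\theta_\beta$ for some $\theta_\beta\in\R^q$.
\end{assumption}

This is Assumption 4 of \citet{GK2026}, without their restrictions on $\theta$. Given the current state, the importance-weighted temporal-difference error of $\Phi^\top\theta$ has conditional mean
\begin{equation}\label{eq:residual}
\sum_{a\in\cA}\pi_\beta(a;s)\{r_a(s)+\gamma(P_a\Phi)(s)^\top\theta\}-\Phi(s)^\top\theta .
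\end{equation}
For bounded $\Phi$, if \eqref{eq:residual} is at most $\delta$ in absolute value at every state, then $\|V_\beta-\Phi^\top\theta\|_\infty\le\delta/(1-\gamma)$ by contraction. Lower bounds on the approximation error are therefore also lower bounds on the failure of the martingale property.

Call $s$ a \emph{decision state} for $\pi_\beta$ if the treatments do not all have the same action value there, and let
\[
\cD_\beta=\{s\in\cS:A_\beta(s,a)\ne0\text{ for some }a\in\cA\}.
\]
We will use the following standard facts, proved in Appendix~\ref{app:setup}.

\begin{lemma}[Comparison and regularity]\label{lem:basic}
For stationary policies $\pi$ and $\pi'$,
\begin{equation}\label{eq:pd}
V^\pi-V^{\pi'}=\sum_{t\ge0}\gamma^tP_{\pi'}^t\Big[\sum_{a\in\cA}\{\pi(a;\cdot)-\pi'(a;\cdot)\}Q^\pi(\cdot,a)\Big].
\end{equation}
For each $s$, the map $\beta\mapsto V_\beta(s)$ is continuous. If $x$ is bounded, then $\beta\mapsto V_\beta$ is real analytic on $\R^{p(K-1)}$ in the supremum norm.
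\end{lemma}

\section{Exact specification}\label{sec:exact}

The first theorem needs no regularity of the state space, the dynamics or the features.

\begin{theorem}[Finitely many decision states]\label{thm:exact}
Under Assumption~\ref{ass:exact}, for every $\beta$ in the interior of $\cB$, the tailoring vector $x$ takes at most $q^2+q+1$ distinct values on $\cD_\beta$. In particular, if $x(s)=s$, there are at most $q^2+q+1$ decision states.
\end{theorem}

The bound does not involve $p$, $K$ or $\gamma$. With continuous states it leaves no room for a treatment effect.

\begin{corollary}[Continuous states]\label{cor:vacuous}
Suppose that Assumption~\ref{ass:exact} holds.
\begin{enumerate}[label=(\roman*)]
\item Let $\cS$ be a metric space. Suppose that each $r_a$ is continuous, that each $P_a$ preserves bounded continuous functions, and that $x$ is continuous and is not constant on any nonempty open set. Then all stationary policies have the same state-value function.
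\item Suppose instead that every level set of $x$ has probability zero under $R$ and under every $P_a(s,\cdot)$. Then $\int V^\pi dR$ is the same for all stationary policies.
\end{enumerate}
In both cases $M$ is constant on $\cB$.
\end{corollary}

When $\cS\subset\R^p$ has no isolated points, Assumption 3 of \citet{GK2026} implies the hypotheses of (i). Their Assumption 4 then contradicts their Assumption 7, that $M$ has a unique maximizer. This covers every cube and ball, including the square used in their simulations. Part (ii) applies to the possibly unbounded states of \citet{Luckett2020} when $R$ and the transitions have Lebesgue densities.

One might expect each decision state to use up one feature, giving a bound linear in $q$. The next result shows that the quadratic order in Theorem~\ref{thm:exact} is correct.

\begin{proposition}[Sharpness]\label{prop:sharp}
For every $\gamma\in(0,1)$ and $k\ge1$, there are a finite decision process with $K=2$ and a tailoring map $x:\cS\to\R^2$ such that Assumption~\ref{ass:exact} holds with $\cB=\R^2$ and $q=4k$, and $x$ takes at least $k^2$ values on every $\cD_\beta$.
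\end{proposition}

Appendix~\ref{app:exact} contains the proofs of these three results.

\begin{remark}[Average reward]
The proof of Theorem~\ref{thm:exact} uses only \eqref{eq:bellman} and the fact that the functions $\beta\mapsto A_\beta(s,a)$ lie in a $(q+1)$-dimensional space of continuous functions. For a linear model of the differential value function with bounded features, the gain adds one dimension. The theorem thus holds in that setting with $q+1$ in place of $q$, provided the gain and the coefficients are continuous in $\beta$.
\end{remark}

\section{Approximate specification}\label{sec:approx}

A model that is never exact could still be accurate enough for its error to be ignored. We now ask how many features that would take.

\subsection{Approximation error and assumptions}
Fix a policy $\beta^\circ$, for instance the uniform randomization $\beta^\circ=0$. We perturb only the coefficients of treatment $a_1$. For $\tau>0$, let
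\[
\beta(\xi)=\big(\beta_1^\circ+\tau\xi/\sqrt p,\ \beta_2^\circ,\ldots,\beta^\circ_{K-1}\big),\qquad\xi\sim N(0,I_p),
\]
so that $\beta(\xi)$ is at distance about $\tau$ from $\beta^\circ$. With $\ell(s)=\sigma^{-1}\{\pi_{\beta^\circ}(a_1;s)\}$,
\[
\pi_{\beta(\xi)}(a_1;s)=\sigma\{\ell(s)+\tau\xi^\top x(s)/\sqrt p\}.
\]
The conditional probabilities of $a_2,\ldots,a_K$, given that $a_1$ is not assigned, do not depend on $\xi$. Let $\bar r$ and $\bar P$ be the utility and kernel averaged with these probabilities. For $\beta=\beta(\xi)$, define $\bar Q_\beta=\bar r+\gamma\bar PV_\beta$ and the \emph{treatment effect} $D_\beta=Q_\beta(\cdot,a_1)-\bar Q_\beta$. Then $|D_\beta|\le2$ and
\begin{equation}\label{eq:binary}
V_\beta-\bar Q_\beta=\pi_\beta(a_1;\cdot)\,D_\beta .
\end{equation}

Let $\rho$ be a distribution on $\cS$, and let $\bar\rho=(\rho+\rho P_{a_1}+\rho\bar P)/3$ be its mixture with the next-state distributions. Define $q_\tau(\epsilon)$ as the least $q$ for which some $\Phi\in L^2(\bar\rho)^q$ satisfies
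\[
\E\Big[\mathbb I\{\beta(\xi)\in\cB\}\inf_{\theta\in\R^q}\|V_{\beta(\xi)}-\Phi^\top\theta\|^2_{L^2(\bar\rho)}\Big]\le\epsilon^2 .
\]
Define $q_\infty(\epsilon)$ as the least $q$ for which some bounded measurable $\Phi$ satisfies $\sup_{\beta\in\cB}\inf_\theta\|V_\beta-\Phi^\top\theta\|_\infty\le\epsilon$. Clearly $q_\infty(\epsilon)\ge q_\tau(\epsilon)$. In both definitions the features may depend on the true process and the coefficients are unrestricted.

\begin{assumption}[Spread of the states]\label{ass:spread}
There is $L\ge1$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\|x(s)\|\le L\sqrt p$ for every $s\in\cS$;
\item $\|x(s)\|\ge\sqrt p/L$ and $|\ell(s)|\le L$ for $\rho$-almost every $s$;
\item $\int|v^\top x|^k\,d\rho\le(L\sqrt k)^k$ for every unit vector $v$ and integer $k\ge1$.
\end{enumerate}
\end{assumption}

For example, take $\cS=[-1,1]^p$, $x(s)=s$ and $\beta^\circ=0$. The assumption holds, with $L$ independent of $p$, for the uniform distribution conditioned on $\|s\|^2\ge p/6$ and for the uniform distribution on $\{-1,1\}^p$. It is preserved, with a larger $L$, by bounded changes of density. It says nothing about utilities or transitions.

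\subsection{Lower bound}

\begin{theorem}[Superpolynomially many features are necessary]\label{thm:lower}
Suppose that Assumption~\ref{ass:spread} holds, and let $b,\Delta>0$. There is $C\ge2$, depending only on $(L,b,\Delta,\gamma)$, such that the following hold for every integer $k\ge1$.
\begin{enumerate}[label=(\roman*)]
\item \textit{A neighborhood of one policy.} Suppose that $\cB$ contains the closed Euclidean ball of radius $b$ about $\beta^\circ$, and that $\|D_{\beta^\circ}\|_{L^2(\rho)}\ge\Delta$. Then, with $\tau=\min\{b/2,(1-\gamma)\Delta/(3L)\}$,
\[
1+q_\tau\big((Ck)^{-k}\big)\ \ge\ \Big(\frac{p}{Ck^5}\Big)^{k/4}.
\]
\item \textit{A box of policies.} Suppose that $\beta^\circ=0$, that $\cB=[-b,b]^{p(K-1)}$, and that $\|D_{\beta(\xi)}\|_{L^2(\rho)}\ge\Delta$ whenever $\beta(\xi)\in\cB$. Then, with $\tau=\sqrt k$,
\[
1+q_\tau\big(C^{-k}\big)\ \ge\ \Big(\frac{p}{Ck}\Big)^{k/4}.
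\]
\end{enumerate}
\end{theorem}

In (i), all that is required of the utilities and dynamics is a treatment effect under a single policy. The theorem has the following consequence for a study with $N$ observations.

\begin{corollary}[More features than observations]\label{cor:N}
Fix $\eta>0$ and $(L,b,\Delta,\gamma)$. There are $N_0$ and $C'$, depending only on these quantities, such that $q_\infty(N^{-\eta})>N$ for all $N\ge N_0$, provided that $p\ge(\log N)^{5+5/\eta}$ in case (i), or $p\ge C'\log N$ in case (ii).
\end{corollary}

The estimating matrix of V-learning is a sum of $N$ matrices of rank one, so it is singular when $q>N$. In these regimes no model has both an invertible estimating matrix and a specification error of order $N^{-1/2}$, or of any other polynomial order.

Theorem~\ref{thm:lower} rests on a one-dimensional object. Let $Z\sim N(0,1)$. A \emph{witness of order $k$} for $g:\R\to[0,1]$ is a bounded measurable function $t$ such that
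\begin{equation}\label{eq:witness}
\E[t(Z)Z^j]=0,\qquad\E[\{1-t(Z)g(Z)\}Z^j]=0,\qquad 0\le j<k.
\end{equation}
Write $z_s=\xi^\top x(s)/\|x(s)\|$, which is standard normal, and define $g_s$ by $\pi_{\beta(\xi)}(a_1;s)=g_s(z_s)$. Put
\[
\Delta_\tau^2=\E\Big[\mathbb I\{\beta(\xi)\in\cB\}\,\|D_{\beta(\xi)}\|_{L^2(\rho)}^2\Big],\qquad
\kappa=\Big(\frac{L^4k}{p}\Big)^{k/4}.
\]

\begin{proposition}[From witnesses to features]\label{prop:key}
Suppose that Assumption~\ref{ass:spread} holds and $\Delta_\tau>0$. Suppose that, for $\rho$-almost every $s$, $g_s$ has a witness $t_s$ of order $k$, where $t_s(z)$ is jointly measurable and $|t_s|\le\Gamma$ for some $\Gamma\ge1$. Then
\[
1+q_\tau\Big(\frac{\Delta_\tau}{24\,\Gamma}\Big)\ \ge\ \frac{\Delta_\tau^3}{288\,\Gamma\kappa}.
\]
\end{proposition}

\begin{lemma}[Logistic witnesses]\label{lem:witness}
Let $k\ge1$, $|\ell|\le L$ and $0<\alpha\le L\sqrt k$. Then $z\mapsto\sigma(\ell+\alpha z)$ has a witness $t$ of order $k$, continuous in $(\ell,\alpha,z)$, with $|t|\le(C_Lk/\alpha^2)^k$, where $C_L$ depends only on $L$.
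\end{lemma}

\begin{remark}[Other links]
The proof of Proposition~\ref{prop:key} does not use the logistic form of $g_s$. Take $K=2$, $\pi_\beta(a_1;s)=g\{\beta^\top x(s)\}$, $\beta^\circ=0$ and $\|x(s)\|=\sqrt p$. If $g$ is not almost everywhere equal to a rational function, the $2k$ functions $z^j$ and $z^jg(\tau z)$ are linearly independent in $L^1$ of the normal law. A witness of every order then exists by the Hahn--Banach theorem, and it does not depend on $p$. So, if $\Delta_\tau$ is bounded below, for every $k$ some fixed accuracy requires order $p^{k/4}$ features. This covers probit policies and randomized threshold rules. Some condition on the link is needed: if $g$ is affine on the relevant range and the next state is independent of the current state and treatment, then $p+2$ features are exact.
\end{remark}

\subsection{Upper bound}

\begin{theorem}[Quasi-polynomially many features suffice]\label{thm:upper}
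Suppose that Assumption~\ref{ass:spread}(a) holds and $\tau\le1$. There is $C$, depending only on $(L,\gamma)$, such that
\[
q_\tau(\epsilon)\le(p+1)^{C\log^2(1/\epsilon)},\qquad0<\epsilon\le1/2.
\]
The exponent has the right order in general. For each $\tau$ and $\gamma$, there are $c>0$, a sequence $\epsilon\downarrow0$, and processes indexed by $p$ that satisfy Assumption~\ref{ass:spread} with $L=1$, for which $\liminf_{p\to\infty}\log q_\tau(\epsilon)/\log p\ge c\log^2(1/\epsilon)$.
\end{theorem}

The results of this section are proved in Appendix~\ref{app:approx}. Together they show that, for every process covered by Theorem~\ref{thm:lower}(i), all small $\epsilon$ and all $p\ge p_0(\epsilon)$,
\[
c\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\ \le\ \frac{\log q_\tau(\epsilon)}{\log p}\ \le\ C\log^2(1/\epsilon).
\]

\section{Action-value models}\label{sec:Q}

Suppose instead that $Q_\beta(s,a)=\phi(s,a)^\top\theta_\beta$. Then $V_\beta$ is linear in the features $\sum_a\pi_\beta(a;s)\phi(s,a)$, which change with the policy. The estimating equation of \citet{LP2003} is then conditionally centered under every behavior policy, so the martingale structure is recovered. The next theorem identifies the processes for which this is possible.

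\begin{assumption}[Intercept and nondegeneracy]\label{ass:Q}
The map $x$ is bounded, has first coordinate equal to one, and generates the $\sigma$-field of $\cS$. If $\pi^\dagger$ is the policy that always assigns $a_K$, then the set $\mathcal N=\{s:A^{\pi^\dagger}(s,a)=0\text{ for all }a\}$ has probability zero under every $P_a(s,\cdot)$.
\end{assumption}

The first condition holds for $x(s)=(1,s^\top)^\top$ on a bounded Borel set. The second says that at almost every state some treatment has a nonzero effect relative to never treating.

\begin{theorem}[Exact action-value models]\label{thm:Q}
Under Assumption~\ref{ass:Q}, the following are equivalent for any $\phi:\cS\times\cA\to\R^d$.
\begin{enumerate}[label=(\roman*)]
\item $Q_\beta$ is linear in $\phi$ for every $\beta\in\cB$.
\item There are $\vartheta\in\R^d$ and a vector $\mu$ of finite signed measures such that $r_a(s)=\phi(s,a)^\top\vartheta$ and $P_a(s,\cdot)=\phi(s,a)^\top\mu$ for all $(s,a)$.
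\item $Q^\pi$ is linear in $\phi$ for every stationary policy $\pi$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:Q} for the proof. Thus an arbitrarily small open set of logistic policies imposes the same restriction as the set of all policies. The intercept cannot be dropped. Take $K=2$, $x(s)=s\in[-1,1]$, $r_{a_1}=1-\gamma$, $r_{a_2}=0$, and any next-state distributions symmetric about zero. Then $Q_\beta(s,a)=r_a+\gamma/2$ for all $\beta$, although the kernel may have infinite rank.

Theorems~\ref{thm:exact} and~\ref{thm:lower} apply in particular to the linear processes in (ii). These therefore separate the two approaches: $d$ features represent every action-value function exactly, while the state-value functions have no exact finite model on continuous states and no accurate model of polynomial size.

\section{Discussion}\label{sec:discussion}

Exact linear specification of state values over a logistic class is, in effect, an assumption that decisions matter at finitely many values of the tailoring variables. The theorems of \citet{GK2026} remain meaningful for finite state spaces, and nothing here concerns the correctness of their proofs. For continuous states, the theory of V-learning has to be a theory of misspecified models. In high dimensions, enlarging the basis cannot make the specification error polynomially small in the sample size.

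Our results concern the value functions and the centering of the estimating equation. They do not imply that the estimate of $M(\beta)$ is inconsistent in every process, since errors can cancel on integration. For example, if the states are independent draws from $R$, then V-learning with only an intercept is consistent for $M(\beta)$. An analysis with continuous states must exploit cancellation of this kind, let the basis grow in low dimension, or let the features depend on the policy.

Three questions are left open. The constants in Theorem~\ref{thm:lower} are not optimized, and it gives no rate as $\epsilon\downarrow0$ with $p$ fixed. We do not know whether any process attains an exponent of smaller order than $\log^2(1/\epsilon)$. Finally, the example in Proposition~\ref{prop:sharp} lets several states share a tailoring vector, so the quadratic bound may be improvable when $x(s)=s$.

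\appendix

\section{Proof for Section~\ref{sec:setup}}\label{app:setup}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $f$ be the function in square brackets in \eqref{eq:pd}. Since $V^\pi=\sum_a\pi(a;\cdot)Q^\pi(\cdot,a)$, we have $V^\pi-V^{\pi'}=f+\gamma P_{\pi'}(V^\pi-V^{\pi'})$, and iterating gives \eqref{eq:pd}. Take $\pi=\pi_\beta$ and $\pi'=\pi_{\beta'}$. As $\beta\to\beta'$, $f$ tends to zero pointwise and boundedly, so continuity follows by dominated convergence.

If $x$ is bounded, then $\beta\mapsto\pi_\beta(a;\cdot)$ is analytic in the supremum norm, because exponentiation and inversion are analytic in a Banach algebra. For the same reason $V_\beta=(I-\gamma P_{\pi_\beta})^{-1}\sum_a\pi_\beta(a;\cdot)r_a$ is analytic.
\end{proof}

\section{Proofs for Section~\ref{sec:exact}}\label{app:exact}

A \emph{valuation} on a field is a map $v$ from its nonzero elements to a totally ordered abelian group, with $v(fg)=v(f)+v(g)$ and $v(f+g)\ge\min\{v(f),v(g)\}$ when $f+g\ne0$. We use two standard facts \citep[Chapters~2--3]{EP2005}.
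\begin{enumerate}[label=(V\arabic*)]
\item If a nonempty finite sum of nonzero elements vanishes, then two of its terms have the same valuation.
\item (Chevalley.) A valuation extends to any larger field, with values in a larger ordered group.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix an interior point $\beta^\circ$ of $\cB$ and an open ball $U\subset\cB$ around it. Let $C(U)$ be the ring of continuous real functions on $U$.

\emph{Step 1: a small space of functions of $\beta$.} The functions $V_\beta$, $\beta\in\cB$, span a space of dimension at most $q$. Replace $\Phi$ by a basis of this space, so that $\Phi$ is bounded and measurable with linearly independent coordinates. Then $\theta_\beta$ is a fixed linear function of the values of $V_\beta$ at finitely many states, and is continuous by Lemma~\ref{lem:basic}. Let $\cL\subset C(U)$ be spanned by the constant $1$ and the coordinates of $\theta_\beta$. Then $\dim\cL\le q+1$, and for each $(s,a)$ the function
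\[
\beta\mapsto A_\beta(s,a)=r_a(s)+\{\gamma(P_a\Phi)(s)-\Phi(s)\}^\top\theta_\beta
\]
belongs to $\cL$.

\emph{Step 2: passage to a field.} Let $\cE\subset C(U)$ be the ring of finite sums $\sum_\lambda c_\lambda e^{\lambda^\top\beta}$, with $\lambda\in\R^{p(K-1)}$. Distinct exponentials are linearly independent on $U$, and a nonzero element of $\cE$ is nonzero on a dense open set. Hence
\[
T=\{ef:\ e\in\cE\setminus\{0\},\ f\in C(U),\ f(\beta^\circ)\ne0\}
\]
is closed under multiplication and does not contain zero. An ideal $\mathfrak p$ of $C(U)$ that is maximal among those disjoint from $T$ is prime. Let $\mathbb F$ be the fraction field of $C(U)/\mathfrak p$. The natural homomorphism $C(U)\to\mathbb F$ is injective on $\cE$, and it sends every $f$ with $f(\beta^\circ)\ne0$ to a nonzero element.

\emph{Step 3: the valuation.} Order $\R^{p(K-1)}$ lexicographically, and set
\[
v\Big(\sum_\lambda c_\lambda e^{\lambda^\top\beta}\Big)=\min\{\lambda:c_\lambda\ne0\}.
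\]
The lowest term of a product is the product of the lowest terms, so $v$ defines a valuation on the fraction field of $\cE$. It vanishes on nonzero constants. Extend it to $\mathbb F$ by (V2). By (V1), elements with distinct valuations are linearly independent over $\R$. Therefore the set $\Lambda$ of valuations of the nonzero elements in the image of $\cL$ satisfies $|\Lambda|\le q+1$.

\emph{Step 4: counting.} Let $s\in\cD_{\beta^\circ}$ with $x(s)\ne0$. For $j<K$, let $\lambda_j$ have $x(s)$ in its $j$th block and zeros elsewhere, and let $\lambda_K=0$. Clearing the denominator in \eqref{eq:bellman} gives
\[
\sum_{j=1}^Ke^{\lambda_j^\top\beta}A_\beta(s,a_j)=0,\qquad\beta\in U.
\]
Map this identity to $\mathbb F$. At least one term is nonzero, because $s\in\cD_{\beta^\circ}$. By (V1), two of the nonzero terms have equal valuation. Thus $\lambda_i-\lambda_j\in\Lambda-\Lambda$ for some $i\ne j$.

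The vector $\lambda_i-\lambda_j$ is nonzero, and each of its nonzero blocks equals $\pm x(s)$. The nonzero elements of $\Lambda-\Lambda$ form at most $q(q+1)/2$ pairs $\pm\delta$, and each pair determines $x(s)$ up to sign. So $x$ takes at most $q(q+1)$ nonzero values on $\cD_{\beta^\circ}$. Allowing for the value zero completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vacuous}]
Fix an interior point $\beta$ of $\cB$. Apply \eqref{eq:pd} with $\pi=\pi_\beta$ and any $\pi'$. The function in square brackets vanishes outside $\cD_\beta$.

In case (i), the Bellman operator of $\pi_\beta$ is a contraction on the bounded continuous functions. Hence $V_\beta$ and $A_\beta(\cdot,a)$ are continuous and $\cD_\beta$ is open. By Theorem~\ref{thm:exact}, the continuous map $x$ takes finitely many values on $\cD_\beta$, so it is locally constant there. This forces $\cD_\beta=\emptyset$, and so $V^{\pi'}=V_\beta$.

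In case (ii), $\cD_\beta$ lies in finitely many level sets of $x$. It is therefore null under $RP_{\pi'}^t$ for all $t\ge0$, and integrating \eqref{eq:pd} against $R$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We add states one at a time, starting from an absorbing state with zero utility. Call a function of $\beta$ \emph{available} if it is a linear combination of $1$ and the functions $\beta\mapsto V_\beta(s)$ for the states built so far.

Let $f=c_0+\sum_ic_iV_\beta(s_i)$ be available and let $y\in\R^2$. For small $\delta>0$, add a state $s$ with $x(s)=y$ as follows. Treatment $a_1$ gives utility $\delta c_0$ and leads to $s_i$ with probability $\delta c_i^+/\gamma$. Treatment $a_2$ gives utility zero and leads to $s_i$ with probability $\delta c_i^-/\gamma$. All remaining probability goes to the absorbing state. The values of earlier states are unchanged, the treatment effect at $s$ is $\delta f$, and
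\[
V_\beta(s)=Q_\beta(s,a_2)+\delta\,\sigma(\beta^\top y)f(\beta).
\]
So the new available space is spanned by the old one and $\sigma(\beta^\top y)f$.

Write $\beta=(u,w)$. Using $y=(1,0)$ and $y=(0,1)$ repeatedly, we make the available space equal to
\[
\cL=\operatorname{span}\{\sigma(u)^i\sigma(w)^j:\ 0\le i,j\le k,\ i\in\{0,k\}\text{ or }j\in\{0,k\}\},
\]
which has dimension $4k$. Let $g=\sigma(u)^k\sigma(w)^k$. For $1\le i,j\le k$, the space $\cL$ contains $e^{-iu}g=\{1-\sigma(u)\}^i\sigma(u)^{k-i}\sigma(w)^k$, and likewise $e^{-jw}g$. For each such pair, add a state with $y=(i,-j)$ and $f=(e^{-iu}+e^{-jw})g$. Since $f>0$, it is a decision state for every $\beta$. Since
\[
\sigma(iu-jw)f=e^{-jw}g\in\cL,
\]
the available space does not grow. Expanding each function $\beta\mapsto V_\beta(s)$ in a basis of $\cL$ gives Assumption~\ref{ass:exact} with $q=4k$.
\end{proof}

\section{Proofs for Section~\ref{sec:approx}}\label{app:approx}

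For functions of $(\xi,s)$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm under $N(0,I_p)\otimes\rho$. Let $H_j$ be the orthonormal Hermite polynomials. If $Z,Z'$ are jointly normal with standard marginals and correlation $c$, then $\E[H_i(Z)H_j(Z')]=c^j\,\mathbb I\{i=j\}$ \citep[Chapter~11]{ODonnell2014}.

\begin{lemma}[Small correlation with product functions]\label{lem:spectral}
Suppose that Assumption~\ref{ass:spread} holds. Let $t(\xi,s)=t_s(z_s)$ be measurable, where $\E[t_s(Z)^2]\le\Gamma^2$ and $t_s$ is orthogonal to all polynomials of degree less than $k$. Then, for square-integrable $u(\xi)$ and $w(s)$,
\[
|\langle t,uw\rangle|\le\Gamma\kappa\,\|u\|_2\|w\|_2 .
\]
\end{lemma}

\begin{proof}
The correlation of $z_s$ and $z_{s'}$ is $c(s,s')=x(s)^\top x(s')/(\|x(s)\|\|x(s')\|)$. Expanding in Hermite polynomials and using Cauchy--Schwarz gives $|\E[t_s(z_s)t_{s'}(z_{s'})]|\le\Gamma^2|c(s,s')|^k$. By Assumption~\ref{ass:spread},
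\[
\int|c(s,s')|^k\,d\rho(s')\le(L/\sqrt p)^k(L\sqrt k)^k=\kappa^2.
\]
Therefore
\[
\E\Big[\Big(\int t_s(z_s)w(s)\,d\rho(s)\Big)^2\Big]
\le\Gamma^2\iint|c(s,s')|^k\,\frac{w(s)^2+w(s')^2}{2}\,d\rho(s)\,d\rho(s')\le\Gamma^2\kappa^2\|w\|_2^2 .
\]
Cauchy--Schwarz in $\xi$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Write $\Delta=\Delta_\tau$, $\epsilon=\Delta/(24\Gamma)$ and $I(\xi)=\mathbb I\{\beta(\xi)\in\cB\}$. Define
\[
F=I\,D_{\beta(\xi)}(s),\qquad G=I\,\{V_{\beta(\xi)}(s)-\bar Q_{\beta(\xi)}(s)\},\qquad g=g_s(z_s).
\]
Then $|F|,|G|\le2$ and $\|F\|_2=\Delta$, and $G=gF$ by \eqref{eq:binary}.

\emph{Step 1: low-rank approximations.} Let $\Phi$ attain accuracy $\epsilon$ with $q$ features, which we may take to be orthonormal in $L^2(\bar\rho)$. Let $\theta(\xi)$ be the coefficient vector of the projection of $V_{\beta(\xi)}$, and put $e=I\{V_{\beta(\xi)}-\Phi^\top\theta(\xi)\}$. Let $\cL$ be the span of $I,I\theta_1,\ldots,I\theta_q$ in $L^2\{N(0,I_p)\}$, and let $n=\dim\cL\le q+1$. For almost every $s$, both
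\[
F-\gamma(P_{a_1}-\bar P)e\qquad\text{and}\qquad G-(e-\gamma\bar Pe)
\]
belong to $\cL$ as functions of $\xi$. By Jensen's inequality and the definition of $\bar\rho$,
\[
\|e\|_2^2+\|P_{a_1}e\|_2^2+\|\bar Pe\|_2^2\le3\epsilon^2.
\]
Let $\tilde F(\cdot,s)$ and $\tilde G(\cdot,s)$ be the orthogonal projections of $F(\cdot,s)$ and $G(\cdot,s)$ onto $\cL$. It follows that $\|F-\tilde F\|_2\le3\epsilon$ and $\|G-\tilde G\|_2\le3\epsilon$, and hence
\begin{equation}\label{eq:approx-ratio}
\|g\tilde F-\tilde G\|_2\le6\epsilon .
\end{equation}
With $h=(h_1,\ldots,h_n)$ an orthonormal basis of $\cL$, write $\tilde F=h(\xi)^\top u(s)$ and $\tilde G=h(\xi)^\top w(s)$. Bessel's inequality gives $\|u(s)\|,\|w(s)\|\le2$.

\emph{Step 2: truncation.} Let $\chi(\xi)=\mathbb I\{\|h(\xi)\|^2\le8n/\Delta^2\}$. Since $\E\|h\|^2=n$, we have $\P(\chi=0)\le\Delta^2/8$ and $\E[\chi\|h\|^4]\le8n^2/\Delta^2$. As $|F|\le2$, it follows that $\|\chi F\|_2^2\ge\Delta^2/2$. Therefore
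\[
m:=\|\chi\tilde F\|_2\ge\Delta/\sqrt2-3\epsilon\ge\Delta/2 .
\]

\emph{Step 3: testing against the witness.} Put $t=t_s(z_s)$ and $t'=1-tg$, so that $|t'|\le2\Gamma$. By \eqref{eq:witness}, Lemma~\ref{lem:spectral} applies to both $t$ and $t'$. We have the pointwise identity
\begin{equation}\label{eq:three}
\tilde F^2=t'\tilde F^2+t\tilde F\tilde G+t\tilde F(g\tilde F-\tilde G).
\end{equation}
Now $\chi\tilde F\tilde G=\sum_{i,j}(\chi h_ih_j)(u_iw_j)$. By Lemma~\ref{lem:spectral} and Cauchy--Schwarz over $(i,j)$,
\[
|\langle t,\chi\tilde F\tilde G\rangle|\le\Gamma\kappa\,\big(\E[\chi\|h\|^4]\big)^{1/2}\Big(\int\|u\|^2\|w\|^2d\rho\Big)^{1/2}\le\frac{12\,\Gamma\kappa n}{\Delta}.
\]
In the same way, $|\langle t',\chi\tilde F^2\rangle|\le24\,\Gamma\kappa n/\Delta$. Multiply \eqref{eq:three} by $\chi$, integrate, and use \eqref{eq:approx-ratio} for the last term. This gives
\[
m^2\le\frac{36\,\Gamma\kappa n}{\Delta}+6\Gamma\epsilon m .
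\]
Since $6\Gamma\epsilon=\Delta/4\le m/2$, we obtain $\Delta^2/8\le m^2/2\le36\,\Gamma\kappa n/\Delta$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Here $C$ denotes constants depending only on $L$.

\emph{Step 1: a smooth bump.} Put $\delta=1/(2L\sqrt k)$, and let $Y$ be the sum of $2k+1$ independent uniform variables on $[-\delta,\delta]$. Its density $f_Y$ is $2k-1$ times continuously differentiable and is supported in $|z|\le3\sqrt k/(2L)$. The derivative of each uniform density is a measure of total variation $1/\delta$. Hence
\[
\|f_Y^{(j)}\|_\infty\le\delta^{-j}/(2\delta),\qquad0\le j<2k.
\]
The moment generating function of $Y$ is $m(\lambda)=\{\sinh(\delta\lambda)/(\delta\lambda)\}^{2k+1}$. For complex $|\lambda|\le2\alpha$ we have $|\delta\lambda|\le1$, so the ratio in braces is within $\sinh(1)-1<1/2$ of one. Thus $|m(\lambda)|\ge8^{-k}$ on this disc.

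\emph{Step 2: reduction to interpolation.} Let $f_Z$ be the standard normal density. For a real polynomial $W(\lambda)=\sum_{j<2k}c_j\lambda^j$, define
\[
w(z)=\frac1{f_Z(z)}\sum_{j<2k}(-1)^jc_jf_Y^{(j)}(z),\qquad t(z)=w(z)\,(1+e^{-\ell-\alpha z}).
\]
Then $t(z)\sigma(\ell+\alpha z)=w(z)$, and integration by parts gives $\E[w(Z)e^{\lambda Z}]=W(\lambda)m(\lambda)$. So \eqref{eq:witness} is equivalent to
\[
W(\lambda)m(\lambda)=e^{\lambda^2/2}+O(\lambda^k),\qquad
e^{-\ell}W(\lambda-\alpha)m(\lambda-\alpha)=-e^{\lambda^2/2}+O(\lambda^k)
\]
as $\lambda\to0$. That is, $W$ must match the first $k$ Taylor coefficients of
\[
f_0(\lambda)=\frac{e^{\lambda^2/2}}{m(\lambda)}\ \text{ at }0,\qquad
f_1(\lambda)=-\frac{e^{\ell+(\lambda+\alpha)^2/2}}{m(\lambda)}\ \text{ at }-\alpha .
\]
This Hermite interpolation problem has a unique solution of degree less than $2k$. Its coefficients are real and continuous in $(\ell,\alpha)$.

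\emph{Step 3: size of the solution.} Let $\omega(\lambda)=\lambda^k(\lambda+\alpha)^k$, and let $\mathcal C_0,\mathcal C_1$ be the circles of radius $\alpha/3$ about $0$ and $-\alpha$. Hermite's formula gives
\[
W(\lambda)=\sum_{j=0}^1\frac1{2\pi i}\oint_{\mathcal C_j}\frac{\omega(\zeta)-\omega(\lambda)}{(\zeta-\lambda)\,\omega(\zeta)}\,f_j(\zeta)\,d\zeta .
\]
On $\mathcal C_j$ we have $|\omega(\zeta)|\ge(2\alpha^2/9)^k$ and $|f_j(\zeta)|\le8^ke^{L+\alpha^2/18}\le C^k$. For $|\lambda|=2\alpha$ we have $|\zeta-\lambda|\ge2\alpha/3$ and $|\omega(\lambda)|\le(6\alpha^2)^k$. Hence $|W(\lambda)|\le C^k$ on $|\lambda|=2\alpha$, and Cauchy's estimate gives $|c_j|\le C^k(2\alpha)^{-j}$. Since $2\alpha\delta=\alpha/(L\sqrt k)\le1$,
\[
\sum_{j<2k}|c_j|\,\|f_Y^{(j)}\|_\infty\le C^k\,\frac{2k}{2\delta}\,(2\alpha\delta)^{-2k}\le(Ck/\alpha^2)^k .
\]
On the support of $f_Y$ we have $z^2\le9k/4$ and $\alpha|z|\le3k/2$. Both $1/f_Z(z)$ and $1+e^{-\ell-\alpha z}$ are therefore at most $C^k$ there, and the bound on $t$ follows.
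\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $g_s(z)=\sigma\{\ell(s)+\alpha_sz\}$, where $\alpha_s=\tau\|x(s)\|/\sqrt p$ lies in $[\tau/L,L\tau]$ almost everywhere. When $\tau\le\sqrt k$, Lemma~\ref{lem:witness} shows that Proposition~\ref{prop:key} applies with $\Gamma=(C_0k/\tau^2)^k$, where $C_0\ge1$ depends only on $L$. Since $q_\tau$ is nonincreasing, it remains to bound $\Delta_\tau$ from below.

(i) Here $\tau<1$, because $\Delta\le2$. Apply \eqref{eq:pd} with $\pi=\pi_{\beta(\xi)}$ and $\pi'=\pi_{\beta^\circ}$. The function in square brackets is $\{\pi_{\beta(\xi)}(a_1;s)-\pi_{\beta^\circ}(a_1;s)\}D_{\beta(\xi)}(s)$, whose absolute value is at most $\tau|\xi^\top x(s)|/(2\sqrt p)$. Its root mean square over $\xi$ is at most $\tau L/2$ at every state. The kernel $P_{\pi'}$ does not depend on $\xi$, so Minkowski's inequality gives
\[
\sup_s\big(\E|V_{\beta(\xi)}(s)-V_{\beta^\circ}(s)|^2\big)^{1/2}\le\frac{\tau L}{2(1-\gamma)},\qquad
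\|D_{\beta(\xi)}-D_{\beta^\circ}\|_2\le\frac{\tau L}{1-\gamma}\le\frac\Delta3 .
\]
By Markov's inequality, $\P\{\beta(\xi)\notin\cB\}\le\tau^2/b^2\le1/4$. Hence $\Delta_\tau\ge\sqrt3\Delta/2-\Delta/3\ge\Delta/2$. For large enough $C$ and all $k\ge1$, it follows that
\[
\frac{\Delta_\tau}{24\,\Gamma}\ge(Ck)^{-k},\qquad\frac{\Delta_\tau^3}{288\,\Gamma\kappa}\ge\Big(\frac p{Ck^5}\Big)^{k/4}.
\]

(ii) Here $\Gamma=C_0^k$. Taking $C\ge2/b^2$, we may assume that $p\ge2k/b^2$, since the claim is otherwise trivial. By Chebyshev's inequality and independence of the coordinates of $\xi$,
\[
\P\{\beta(\xi)\in\cB\}\ge\{1-k/(b^2p)\}^p\ge e^{-2k/b^2}.
\]
So $\Delta_\tau\ge\Delta e^{-k/b^2}$. For large enough $C$ we then have $\Delta_\tau/(24\Gamma)\ge C^{-k}$ and $\Delta_\tau^3/(288\,\Gamma\kappa)\ge\{p/(Ck)\}^{k/4}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:N}]
In case (i), take $k=\lfloor\eta\log N/\log\log N\rfloor$. For large $N$ we have $Ck\le\log N$. Then $(Ck)^{-k}\ge N^{-\eta}$ and $Ck^5\le(\log N)^5$, so
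\[
1+q_\infty(N^{-\eta})\ge(\log N)^{5k/(4\eta)}\ge N^{5/4}(\log N)^{-5/(4\eta)}.
\]
In case (ii), take $k=\lfloor\eta\log N/\log C\rfloor$, and choose $C'$ so that $p/(Ck)\ge C^{8/\eta}$. Then $1+q_\infty(N^{-\eta})\ge C^{2k/\eta}\ge N^2C^{-2/\eta}$. Both bounds exceed $N+1$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Upper bound.} By Lemma~\ref{lem:basic}, $V=V_{\beta(\xi)}$ is a smooth function of $\xi$ in the supremum norm. Let $\nabla^r$ denote the array of all $r$th partial derivatives in $\xi$, with its Euclidean norm. Fix $\xi$, set $v_0=1$, and put $v_r=\sup_s\|\nabla^rV(s)\|/r!$ for $r\ge1$.

The function $\sigma$ is analytic and bounded by one on $|\operatorname{Im}y|\le\pi/2$, so $|\sigma^{(j)}|\le j!$ on $\R$. Hence $g=\pi_{\beta(\xi)}(a_1;s)$ satisfies $\|\nabla^jg\|\le j!L^j$. Also $\|\nabla^jD_{\beta(\xi)}\|\le2\,j!\,v_j$ for all $j\ge0$. Differentiate $V=\bar Q+gD$ by Leibniz's rule. The terms in which $g$ is not differentiated sum to $\gamma P_{\pi_{\beta(\xi)}}\nabla^rV$, and so
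\[
(1-\gamma)v_r\le2\sum_{j=1}^rL^jv_{r-j}.
\]
Put $B=3L/(1-\gamma)$. Since $2\sum_{j\ge1}(L/B)^j\le1-\gamma$, induction gives $v_r\le B^r$, for every $\xi$.

Fix $s$, and let $V^{[j]}$ be the component of degree $j$ in the Hermite expansion of $\xi\mapsto V_{\beta(\xi)}(s)$. Gaussian integration by parts gives
\[
\E\|\nabla^rV\|^2=\sum_{j\ge r}j(j-1)\cdots(j-r+1)\,\E[(V^{[j]})^2].
\]
For $k\ge2r$, it follows that
\[
\sum_{j>k}\E[(V^{[j]})^2]\le(k/2)^{-r}(r!B^r)^2\le(2r^2B^2/k)^r .
\]
With $r=\lceil\log(1/\epsilon)\rceil$ and $k=\lceil2e^2B^2r^2\rceil$, the right side is at most $\epsilon^2$. Take as features the Hermite coefficients of total degree at most $k$, regarded as functions of $s$. They are bounded and measurable, and there are $\binom{p+k}{k}\le(p+1)^k$ of them. Integrating over $s$ proves the bound.

\emph{Order of the exponent.} Take $K=2$, $\cS=\{-1,1\}^p$, $x(s)=s$, $\cB=\R^p$ and $\beta^\circ=0$. Let $\rho$ be uniform, $P_a(s,\cdot)=\rho$, $r_{a_1}=1-\gamma$ and $r_{a_2}=0$. Assumption~\ref{ass:spread} holds with $L=1$ by Khintchine's inequality. By symmetry, $V_{\beta(\xi)}(s)=(1-\gamma)\sigma(\tau z_s)+\gamma/2$.

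Let $t_k$ be the part of $\sigma(\tau z)$ of Hermite degree at least $k\ge1$. The explicit formula for $H_j$ bounds its coefficient of $z^i$ by $j^{i/2}/i!$, so $|H_j(z)|\le e^{|z|\sqrt j}$ for complex $z$. Suppose that $\|t_k\|_2\le e^{-2\pi\sqrt k/\tau}$ for all large $k$. The Hermite series would then extend $\sigma(\tau z)$ analytically to $|z|<2\pi/\tau$, contradicting the pole at $i\pi/\tau$. So the reverse inequality holds for infinitely many $k$.

For such a $k$, put $\epsilon=(1-\gamma)e^{-2\pi\sqrt k/\tau}/2$. Suppose that $q$ orthonormal features attain accuracy $\epsilon$. The projection coefficients satisfy $\sum_i\|\theta_i\|_2^2\le1$, so Lemma~\ref{lem:spectral} gives
\[
(1-\gamma)\|t_k\|_2^2=\langle t_k(z_s),V\rangle\le\|t_k\|_2\,(\epsilon+\kappa\sqrt q).
\]
Hence $q\ge\epsilon^2(p/k)^{k/2}$. The limit inferior in the theorem is thus at least $k/2$, which is of order $\log^2(1/\epsilon)$.
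\end{proof}

\section{Proof for Section~\ref{sec:Q}}\label{app:Q}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
Under (ii), $Q^\pi=\phi^\top(\vartheta+\gamma\int V^\pi d\mu)$, which is (iii). Clearly (iii) implies (i). We show that (i) implies (ii).

Write $y=(s,a)$, $r(y)=r_a(s)$ and $P(y)=P_a(s,\cdot)$. Choose $y_1,\ldots,y_{d'}$ so that the vectors $\phi(y_i)$ form a basis for the span of the range of $\phi$. Then $\phi(y)=\sum_ic_i(y)\phi(y_i)$, where each $c_i(y)$ is a linear function of $\phi(y)$. Fix $y$ and define
\[
c_0=r(y)-\sum_ic_i(y)r(y_i),\qquad m=P(y)-\sum_ic_i(y)P(y_i).
\]
It suffices to show that $c_0=0$ and $m=0$. By (i),
\begin{equation}\label{eq:annihilate}
c_0+\gamma\int V_\beta\,dm=0
\end{equation}
for $\beta\in\cB$. By analyticity, this holds for all $\beta\in\R^{p(K-1)}$.

Fix $j<K$ and $v\in\R^p$, and let $e_1$ be the first coordinate vector. Take $\beta_j=v-Te_1$, and $\beta_i=-2Te_1$ for the other $i<K$. As $T\to\infty$, uniformly in $s$,
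\[
e^T\pi_\beta(a_j;s)\to e^{v^\top x(s)},\qquad e^T\pi_\beta(a_i;s)\to0\quad(i\ne j,K).
\]
By \eqref{eq:pd} with $\pi'=\pi^\dagger$,
\[
V_\beta-V^{\pi^\dagger}=\sum_{t\ge0}\gamma^tP_{a_K}^t\Big[\sum_{i<K}\pi_\beta(a_i;\cdot)\{Q_\beta(\cdot,a_i)-Q_\beta(\cdot,a_K)\}\Big].
\]
Thus $V_\beta\to V^{\pi^\dagger}$ and $Q_\beta\to Q^{\pi^\dagger}$ uniformly, and \eqref{eq:annihilate} also holds for $V^{\pi^\dagger}$. Let $\nu=\sum_{t\ge0}\gamma^tmP_{a_K}^t$, a finite signed measure. Then
\[
0=e^T\int(V_\beta-V^{\pi^\dagger})\,dm\ \longrightarrow\ \int e^{v^\top x(s)}A^{\pi^\dagger}(s,a_j)\,d\nu(s).
\]
The image under $x$ of the measure $A^{\pi^\dagger}(\cdot,a_j)\,d\nu$ has compact support and zero Laplace transform, so it vanishes. Since $x$ generates the $\sigma$-field, the measure itself vanishes. This holds for every $j<K$, and $A^{\pi^\dagger}(\cdot,a_K)=0$, so $|\nu|(\cS\setminus\mathcal N)=0$.

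By Assumption~\ref{ass:Q}, every measurable subset of $\mathcal N$ is null for each $mP_{a_K}^t$. Hence $\nu=0$, and $m=\nu-\gamma\nu P_{a_K}=0$. Finally, \eqref{eq:annihilate} gives $c_0=0$.
\end{proof}

\end{document}
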